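\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bzeta}{{\boldsymbol{\zeta}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\idle}{\mathbf{1}_{\mathrm{idle}}}
\newcommand{\ALG}{\textsc{AdaCut}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
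\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Finding Second-Order Nash Equilibria in a Class of Non-Convex
Min-Max Games using Adaptive Momentum and Curvature Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Minty condition, adaptive momentum methods find an $\epsilon$-first-order Nash equilibrium of a stochastic non-convex-non-concave game with $\cO(\epsilon^{-4})$ gradient evaluations. At such a point, a player may still sit at a strict saddle of its own loss. In this paper, we show that the Minty condition also makes \emph{second-order} Nash equilibria tractable. For twice continuously differentiable games, our algorithm meets any fixed curvature tolerance at the same order $\cO(\epsilon^{-4})$ as $\epsilon\to0$, without bounded gradients or bounded iterates. For games in dimension $d$ with a $\rho$-Lipschitz Hessian, it reaches gradient norm $\epsilon$ and curvature tolerance $\sqrt{\rho\epsilon}$ with $\tO(d\epsilon^{-3})$ stochastic gradients. Further, we prove that in high dimension this rate is optimal among all randomized algorithms, up to logarithmic factors.
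\end{abstract}

\section{Introduction}

Min-max games with a non-convex-non-concave objective are the standard model for adversarial training and generative adversarial networks. They are intractable in general, so convergence theory relies on additional structure. A widely used structure is the Minty condition, which asks that the players' joint gradient field have a non-negative component in the direction away from some fixed solution.

Under this condition, Barazandeh, Tarzanagh and Michailidis~\cite{btm} proved that their adaptive momentum method ADAM$^3$ finds a point with gradient norm at most $\epsilon$ using $\cO(\epsilon^{-4})$ stochastic gradients. Their theorem assumes bounded gradients and bounded iterates, and its constant grows linearly with the dimension. The same order is known for extra-gradient and optimistic \textsc{Adagrad} methods~\cite{iusem,liu}. Other work treats the weak Minty condition~\cite{ddj,choudhury}, fixed batch sizes~\cite{pethick} and unbounded variance~\cite{alacaoglu}. With exact gradients, \cite{afsz} obtains a running time polynomial in the dimension and $\log(1/\epsilon)$. For general Minty games, all of these guarantees are first-order. They allow an output at which a player can gain by moving along a direction of negative curvature.

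In minimization, such points can be escaped efficiently~\cite{np,natasha,jin,arj2}, since the objective measures progress. In a game, one player's gain is the other's loss and this measure is unavailable. Gradient dynamics may even be attracted to stationary points that are not local equilibria~\cite{dp}. The methods of~\cite{adolphs,mjs,gupta} remove these attractors, but their convergence guarantees are local. The analysis of~\cite{chae} combines the Minty condition with the avoidance of strict non-minimax points; it is asymptotic and assumes that the iterates converge. Non-asymptotic second-order results are available for strongly concave inner problems~\cite{luo} and for a relaxed equilibrium notion~\cite{mv}. We know of no earlier complexity bound for second-order Nash equilibria under the Minty condition.

This paper strengthens the conclusion of \cite[Theorem~1]{btm} from first-order to \textit{second-order Nash equilibria} and determines the cost of doing so. The key observation is that, under the Minty condition, negative curvature yields a hyperplane that strictly separates the current point from the Minty solution. The table below summarizes the results; $\tO$ hides logarithmic factors.

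\begin{center}
\begin{tabular}{llll}
\hline
 & Extra assumptions & Equilibrium & Gradient evaluations\\
\hline
\cite{btm} & bounded gradients, iterates & first-order & $\cO(d\epsilon^{-4})$\\
Corollary~\ref{cor:c2}(a) & none & first-order & $\cO(\epsilon^{-4})$ (known rate)\\
Corollary~\ref{cor:c2}(b) & continuous Hessian & second-order & $\cO(d\log^2(2d)\,\epsilon^{-4})$\\
Corollary~\ref{cor:lip} & Lipschitz Hessian & second-order & $\tO(d\epsilon^{-3})$\\
Theorem~\ref{thm:lower} & Lipschitz Hessian & second-order & $\widetilde\Omega(d\epsilon^{-3})$, $d$ large\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:form} defines the equilibrium notions. The algorithm is given in Section~\ref{sec:alg} and its guarantees in Section~\ref{sec:conv}. Section~\ref{sec:lower} constructs the game behind the lower bound. Proofs appear in the Appendix.

\section{Formulation of the Second-Order Min-Max Problem}\label{sec:form}

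We study the game
\begin{equation}\label{eq:game}
\min_{\btheta\in\R^{p_1}}\max_{\balpha\in\R^{p_2}} F(\btheta,\balpha)=\E_{\xi\sim\mathcal D}[f(\btheta,\balpha;\xi)],
\end{equation}
with no convexity or concavity imposed on $F$. Let $d=p_1+p_2$ and $\y=(\btheta,\balpha)$. The gradient field and its sample version are
\[
V(\y)=\big(\nabla_\btheta F(\y),-\nabla_\balpha F(\y)\big),\qquad
\g(\y;\xi)=\big(\nabla_\btheta f(\y;\xi),-\nabla_\balpha f(\y;\xi)\big).
\]
A \emph{gradient evaluation} at $\y$ returns $\g(\y;\xi)$ for a fresh, independent $\xi$. Vector norms are Euclidean, matrix norms are spectral, and $\rms{X}=(\E\|X\|^2)^{1/2}$.

\begin{deff}[Stochastic First-Order Nash Equilibrium (SFNE)~\cite{btm}]
A random point $\y$ is an $\epsilon$-SFNE of Game~\eqref{eq:game} if $\rms{V(\y)}\le\epsilon$.
\end{deff}

When $F\in C^2$, let $J(\y)$ be the Jacobian of $V$, and set
\[
M(\y)=\diag\big(\nabla^2_{\btheta\btheta}F(\y),-\nabla^2_{\balpha\balpha}F(\y)\big),\qquad
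\Lambda(\y)=\max\{0,-\lambda_{\min}(M(\y))\}.
\]
The matrix $M$ is both the symmetric part and the block-diagonal part of $J$. Every local Nash equilibrium satisfies $V=0$ and $\Lambda=0$~\cite{ratliff}. The next definition is the approximate form of these two conditions.

\begin{deff}[Stochastic Second-Order Nash Equilibrium (SSNE)]
A random point $\y$ is an $(\epsilon,\gamma)$-SSNE of Game~\eqref{eq:game} if $\rms{V(\y)}\le\epsilon$ and $\rms{\Lambda(\y)}\le\gamma$.
\end{deff}

Thus both players are simultaneously at approximate second-order stationary points of their own losses. If the Hessian is $\rho$-Lipschitz, a unilateral deviation of length $s$ from $\y$ gains at most $\|V(\y)\|s+\Lambda(\y)s^2/2+\rho s^3/6$, and the customary tolerance is $\gamma=\sqrt{\rho\epsilon}$~\cite{np}. As in minimization, the second-order conditions are necessary for local optimality but not sufficient.

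\section{The \ALG{} Algorithm}\label{sec:alg}

We first explain the idea. Suppose that $\ip{V(\z)}{\z-\x_*}\ge0$ for all $\z$. Averaging this inequality over the two points $\y\pm r\bu$ gives
\begin{equation}\label{eq:idea}
\Big\langle \frac{V(\y+r\bu)+V(\y-r\bu)}{2},\,\y-\x_*\Big\rangle
\ \ge\ -\frac r2\ip{V(\y+r\bu)-V(\y-r\bu)}{\bu}.
\end{equation}
For small $r$ the right side is close to $-r^2\bu^\top M(\y)\bu$. So if $\bu$ has negative curvature, a short step against the \emph{average} of the two gradients reduces the distance to $\x_*$. A step along $\bu$ itself need not do so.

The ADAptive momentum with curvature CUTs (\ALG) algorithm has a radius $r>0$ and a tolerance $\delta>0$. A \emph{probe} at a center $\x$ is a list of points $\z_1,\dots,\z_T$ within distance $2r$ of $\x$, with one gradient evaluation $\g_t$ at each $\z_t$. Its statistics are
\[
\hat\w=\frac1T\sum_{t=1}^T\g_t,\qquad \hat\Gamma=\frac1T\sum_{t=1}^T\ip{\g_t}{\x-\z_t},
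\]
and it is \emph{accepted} if
\begin{equation}\label{eq:accept}
\hat\Gamma\ \ge\ \frac r2\big(\|\hat\w\|+\delta r\big).
\end{equation}
Each epoch of Algorithm~\ref{alg:main} builds one probe by adaptive momentum and $\ell$ probes of the form used in~\eqref{eq:idea}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{$r,\delta,\eta>0$; integers $\ell\ge0$ and $K,S\ge1$; an even integer $T\ge 2$.}
Initialize $\x_0=\mathbf 0$\;
\For{$k=1,2,\dots$}{
  $\m_0=\mathbf 0$, $v_0=0$\;
  \For{$t=1:T$}{
    $\z_t=\x_{k-1}-r\,\m_{t-1}/\sqrt{\|\m_{t-1}\|^2+v_{t-1}}$, with $\mathbf 0/0=\mathbf 0$\;
    Evaluate $\g_t$ at $\z_t$; set $\m_t=\m_{t-1}+\g_t$ and $v_t=v_{t-1}+\|\g_t\|^2$\;
  }
  Call this list probe $0$, and set $\y_k=\frac1T\sum_t\z_t$\;
  \For{$i=1:\ell$}{
    $\bu=\textsc{Curv}(\y_k)$; probe $i$ consists of $T/2$ copies of each of $\y_k\pm r\bu$\;
  }
  \eIf{some probe is accepted at the center $\x_{k-1}$}{
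    Take the first accepted probe, with mean $\hat\w$\;
    Evaluate its $T$ points again, and let $\tilde\w$ be the new mean\;
    $\x_k=\x_{k-1}-\frac r4\,\tilde\w/(\|\hat\w\|+\delta r)$\;
  }{
    $\x_k=\x_{k-1}$; with probability $1/K$, stop and return $\hat\y=\y_k$\;
  }
}
\caption{ADAptive momentum with curvature CUTs (\ALG)}\label{alg:main}
\end{algorithm}

The subroutine $\textsc{Curv}(\y)$ uses independent copies $A_1,\dots,A_S$ of the following random matrix. Draw $\bzeta=(\bzeta_\btheta,\bzeta_\balpha)$ uniformly from the unit sphere of $\R^d$, and use two gradient evaluations to form
\begin{equation}\label{eq:A}
\bh=\frac{\g(\y+r\bzeta;\xi)-\g(\y-r\bzeta;\xi')}{2},\qquad
A=-\frac dr\diag\big(\bh_\btheta\bzeta_\btheta^\top,\ \bh_\balpha\bzeta_\balpha^\top\big).
\end{equation}
The subroutine runs
\begin{equation}\label{eq:oja}
\bs_0\sim\mathcal N(\mathbf 0,I),\qquad \bs_j=(I+\eta A_j)\bs_{j-1},\qquad \bu_j=\bs_j/\|\bs_j\|,
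\end{equation}
where $\bu_j$ is a fixed unit vector if $\bs_j=\mathbf 0$. It returns $\bu_j$ for a uniformly random $j\in\{0,\dots,S-1\}$. Each step takes $\cO(d)$ arithmetic operations.

Three comments relate these components to earlier work.\\
\textbf{(1)} Probe $0$ divides a restarted momentum by an adaptive scalar, in contrast to the coordinate-wise scaling of ADAM$^3$. It is a variant of scale-free follow-the-regularized-leader~\cite{op}, whose connection to \textsc{Adam} is developed in~\cite{azkd,ac}. Letting an online learner choose bounded displacements, and averaging the query points to exploit a smooth Hessian, are ideas from~\cite{cmo}.\\
\textbf{(2)} Recursion~\eqref{eq:oja} is Oja's method~\cite{oja,al}, which was used to find negative curvature in~\cite{natasha}. The matrix~\eqref{eq:A} is a block version of the sphere estimator of~\cite{fkm}.\\
\textbf{(3)} Separating the iterate from the Minty solutions by a hyperplane is a classical technique~\cite{ss}. It is also central to~\cite{afsz}, which considers averages of Minty inequalities as well. The new element here is to obtain the hyperplane from curvature, at points where the gradient gives no information.

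\section{Convergence Analysis}\label{sec:conv}

The analysis rests on three assumptions.

\begin{assum}\label{as:noise}
For all $\y\in\R^d$, $\E[\g(\y;\xi)]=V(\y)$ and $\E\|\g(\y;\xi)-V(\y)\|^2\le\sigma^2$.
\end{assum}

\begin{assum}[Lipschitz Gradient]\label{as:lip}
The field $V$ is $L$-Lipschitz on $\R^d$, where $L>0$.
\end{assum}

\begin{assum}[Minty condition]\label{as:minty}
There is a point $\x_*$ with $\|\x_*\|\le D$, where $D>0$, such that $\ip{V(\y)}{\y-\x_*}\ge0$ for all $\y\in\R^d$.
\end{assum}

All three are made in~\cite{btm}. We do not need the bounds on the stochastic gradients and on the iterates that are imposed there. The next assumption is used only for the faster rate.

\begin{assum}[Lipschitz Hessian]\label{as:hess}
$F\in C^2$ and $\|\nabla^2F(\y)-\nabla^2F(\z)\|\le\rho\|\y-\z\|$ for all $\y,\z$, where $\rho>0$.
\end{assum}

The following two lemmas describe the two kinds of probe.

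\begin{lemma}\label{lem:mom}
For every realization of $\g_1,\dots,\g_T$, probe $0$ satisfies $\hat\Gamma\ge r\big(\|\hat\w\|-6\sqrt{v_T}/T\big)$.
\end{lemma}

\begin{lemma}\label{lem:oja}
Let $A_1,\dots,A_S$ be i.i.d.\ $d\times d$ matrices with a symmetric mean $H$, and let $\nu>0$. Suppose that $\lambda_{\max}(H)\ge0$ and $\E\|A_1\bs\|^2\le\nu\|\bs\|^2$ for all $\bs$. Choose
\begin{equation}\label{eq:S}
S=\big\lceil144\,\nu\delta^{-2}\log^2(5000d)\big\rceil,\qquad \eta=1/(8\sqrt{\nu S}).
\end{equation}
Then the vector $\bu$ returned from~\eqref{eq:oja} satisfies $\bu^\top H\bu\ge\lambda_{\max}(H)-\delta$ with probability at least $1/2$.
\end{lemma}

Lemma~\ref{lem:oja} is in the spirit of the gap-free analysis in~\cite{al}. We prove it because the matrices~\eqref{eq:A} are unbounded and non-symmetric, and a bound on $\E[AA^\top]$ could cost a second factor of $d$.

Given $r$, $\delta$ and $\ell$, we use~\eqref{eq:S} together with
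\begin{equation}\label{eq:par}
Q=1+\frac{\sigma^2+L^2r^2}{\delta^2r^2},\qquad T=576(\ell+1)\lceil Q\rceil,\qquad
K=\Big\lceil\frac{32D^2}{r^2}\Big\rceil,\qquad \nu=dQ\delta^2.
\end{equation}
For $F\in C^2$, the local variation of the Hessian is
\[
\omega_r(\y)=\max_{\|\z-\y\|\le2r}\|\nabla^2F(\z)-\nabla^2F(\y)\|\le 2L.
\]
Our main result bounds both the gradient and the negative curvature at the output.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:minty} hold, and run Algorithm~\ref{alg:main} with the parameters \eqref{eq:S}--\eqref{eq:par}. The algorithm stops almost surely, and its expected number of gradient evaluations is at most
\begin{equation}\label{eq:cost}
2K\big((\ell+2)T+2\ell S\big)=\cO\Big(\Big(1+\frac{D^2}{r^2}\Big)\,Q\,\big((\ell+1)^2+\ell d\log^2(2d)\big)\Big).
\end{equation}
Its output satisfies
\begin{equation}\label{eq:first}
\rms{V(\hat\y)}\le(9\delta+L)r,\qquad \rms{\hat\y-\x_*}\le2D+2r.
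\end{equation}
If, in addition, $F\in C^2$ and $\ell\ge5\log(2+L/\delta)$, then
\begin{equation}\label{eq:second}
\rms{V(\hat\y)}\le\big(9\delta+\rms{\omega_r(\hat\y)}\big)r,\qquad
\rms{\Lambda(\hat\y)}\le19\delta+6\rms{\omega_r(\hat\y)}.
\end{equation}
\end{thm}

\begin{cor}\label{cor:c2}
Let Assumptions~\ref{as:noise}--\ref{as:minty} hold.
\begin{enumerate}
\item[(a)] \ALG{} finds an $\epsilon$-SFNE with $\cO\big((1+L^2D^2/\epsilon^2)(1+\sigma^2/\epsilon^2)\big)$ expected gradient evaluations.
\item[(b)] Let $F\in C^2$ and $\gamma\in(0,L]$. There is $\epsilon_0>0$, depending on $F,L,D,\gamma$, such that for every $\epsilon\le\epsilon_0$, \ALG{} finds an $(\epsilon,\gamma)$-SSNE with at most $Cd\log^2(2d)\,\epsilon^{-4}$ expected gradient evaluations. Here $C$ depends only on $L,D,\sigma,\gamma$.
\end{enumerate}
\end{cor}

Part (a) is the known first-order rate, and shows that nothing is lost when the Hessian does not exist. Part (b) gives the stronger equilibrium at the same order in $\epsilon$. With a Lipschitz Hessian, the order improves as well.

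\begin{cor}\label{cor:lip}
Let Assumptions~\ref{as:noise}--\ref{as:hess} hold and $\epsilon\le\min\{\rho D^2,L^2/\rho\}$. Then \ALG{} finds an $(\epsilon,\sqrt{\rho\epsilon})$-SSNE with
\[
\tO\Big(d\Big(\frac{\sigma^2\rho D^2}{\epsilon^3}+\frac{L^2D^2}{\epsilon^2}\Big)\Big)
\]
expected gradient evaluations.
\end{cor}

\begin{cor}\label{cor:hvp}
In the setting of Corollary~\ref{cor:lip}, suppose also that Hessian-vector products of $f(\cdot;\xi)$ are available, with $\E\nabla^2f(\y;\xi)=\nabla^2F(\y)$ and $\E\|\nabla^2f(\y;\xi)\|^2\le\bar L^2$ for some $\bar L\ge L$. Then $\tO(\sigma^2\rho D^2\epsilon^{-3}+\bar L^2D^2\epsilon^{-2})$ gradients and products suffice in expectation. The dimension enters only through logarithms.
\end{cor}

\section{A Synthetic Game and a Lower Bound}\label{sec:lower}

\textbf{(I) The game.}
We construct a Minty game with a chain of $N$ strict saddles, which must be passed one at a time. Chains with hidden directions and a Bernoulli oracle are due to~\cite{cdhs,arj1}, and a chain of saddles for minimization appears in~\cite{arj2}. Our chain must also satisfy the Minty condition everywhere. To this end, each link has two hidden directions: one carries the negative curvature, and the other leads toward $\x_*$.

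Fix $C^\infty$ functions on $\R$ with the following properties.
\begin{itemize}
\item $\chi$ is non-increasing, equals $1$ on $(-\infty,1/2]$, and equals $0$ on $[1,\infty)$.
\item $\Psi$ is non-decreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$. Put $P(b)=\int_{-\infty}^b\Psi$.
\item $\Phi\ge0$ is supported in $[-3,3]$, and $\Phi(b)=e^{b+2}$ on $[-2,2]$. Put $\Xi(b)=\int_{-\infty}^b\Phi$.
\item $h(0)=0$ and $h'\ge0$. The derivative $h'$ vanishes on $[-1,1]\cup[4,\infty)$, and equals the constant $1+2\max\Phi+\max|\Phi'|$ on $(-\infty,-2]\cup[2,3]$.
\end{itemize}
Write $\btheta=(\btheta',\btheta'')\in\R^n\times\R^n$. Unit vectors $\bu_1,\dots,\bu_N$ and $\be_1,\dots,\be_N$ in $\R^n$ are called \emph{admissible} if the Gram matrix of each of the two families has its spectrum in $[1/2,2]$. Set
\[
a_j=\ip{\bu_j}{\btheta'},\quad b_j=\ip{\be_j}{\btheta''},\quad q_j=\chi(\|\btheta'\|^2)\,a_j^2,\quad
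\chi_N=\chi\Big(\frac{\|\btheta''\|^2}{625N}\Big),
\]
with the conventions $b_0=3$ and $b_{N+1}=0$. Define
\begin{align}
U&=36N\max h'+\sum_{j=1}^N\Big[h(b_j)+\Psi(b_{j+1})\Xi(b_j)+q_j\Psi(b_{j-1})\Phi(b_j)\Big],\nonumber\\
F&=\sqrt{1+\|\btheta'\|^2}-\sqrt{1+\|\balpha\|^2}+P\big(\|\btheta''\|-12\sqrt N\big)-\chi_NU.\label{eq:hard}
\end{align}
For $\kappa\in(0,N^{-1/2}]$, $p\in(0,1]$ and $\xi\sim\mathrm{Bernoulli}(p)$, the sample objective is
\begin{equation}\label{eq:sample}
f(\cdot\,;\xi)=F+\Big(1-\frac\xi p\Big)R,\qquad
R=\chi_N\sum_{j=1}^Nq_j\,\chi\Big(\frac{a_j^2}{2\kappa^2}\Big)\Psi(b_{j-1})\Phi(b_j)\prod_{i=j}^N\chi\Big(\frac{b_i^2}{2}\Big).
\end{equation}

\begin{lemma}\label{lem:hard}
There are universal constants $C_1,C_2\ge1$ such that the following hold for all admissible vectors.
\begin{enumerate}
\item[(a)] The gradient and the Hessian of $F$ are $C_1$-Lipschitz, and $\|\nabla R\|\le C_2\kappa$.
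\item[(b)] The Minty condition holds with $\|\x_*\|\le6\sqrt N$.
\item[(c)] If $\|V(\y)\|\le1/49$, then $\|\btheta''\|<15\sqrt N$. If also $|b_N|\le2$, then $\Lambda(\y)\ge1$.
\end{enumerate}
\end{lemma}

The stochastic gradients of this game are bounded, and they vanish at the origin. Hence ADAM$^3$, which starts at the origin, stays there, although $\Lambda(\mathbf 0)\ge1$ by part (c). So the hypotheses of~\cite{btm} do not give a second-order guarantee for that method.

\medskip
\noindent\textbf{(II) The lower bound.}
The same game limits every other method. Below, an algorithm may be randomized, may know $L,\rho,\sigma,D,\epsilon$, and may choose arbitrary query points adaptively. It accesses the game only through gradient evaluations.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\cL=\log(3+d+\sigma/\epsilon)$, and suppose that
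\[
\epsilon\le c\min\{\rho D^2,L^2/\rho\},\qquad d\ge C\cL\,\rho D^2/\epsilon .
\]
If an algorithm returns an $(\epsilon,\sqrt{\rho\epsilon})$-SSNE for every $d$-dimensional game satisfying Assumptions~\ref{as:noise}--\ref{as:hess}, then on one such game its expected number of gradient evaluations is at least
\[
\frac{c}{\cL}\cdot\frac{d\,\sigma^2\rho D^2}{\epsilon^3}.
\]
\end{thm}

If also $\epsilon\le\rho\sigma^2/L^2$, the first term in Corollary~\ref{cor:lip} dominates. In this regime the complexity is therefore $\widetilde\Theta(d\sigma^2\rho D^2\epsilon^{-3})$. We make no optimality claim in low dimension or for the noiseless term.

\begin{thebibliography}{99}\small
\bibitem{btm} B. Barazandeh, D. Ataee Tarzanagh, and G. Michailidis, ``Solving a class of non-convex min-max games using adaptive momentum methods,'' ICASSP, 2021. arXiv:2104.12676.
\bibitem{iusem} A. Iusem, A. Jofr\'e, R. Oliveira, and P. Thompson, ``Extragradient method with variance reduction for stochastic variational inequalities,'' \emph{SIAM J. Optim.}, 2017.
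\bibitem{liu} M. Liu et al., ``Towards better understanding of adaptive gradient algorithms in generative adversarial nets,'' ICLR, 2020.
\bibitem{ddj} J. Diakonikolas, C. Daskalakis, and M. Jordan, ``Efficient methods for structured nonconvex-nonconcave min-max optimization,'' AISTATS, 2021.
\bibitem{choudhury} S. Choudhury, E. Gorbunov, and N. Loizou, ``Single-call stochastic extragradient methods for structured non-monotone variational inequalities: Improved analysis under weaker conditions,'' arXiv:2302.14043.
\bibitem{pethick} T. Pethick, O. Fercoq, P. Latafat, P. Patrinos, and V. Cevher, ``Solving stochastic weak Minty variational inequalities without increasing batch size,'' arXiv:2302.09029.
\bibitem{alacaoglu} A. Alacaoglu and J.-H. Kim, ``Solving stochastic variational inequalities without the bounded variance assumption,'' arXiv:2602.05531.
\bibitem{afsz} I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, ``A polynomial-time algorithm for variational inequalities under the Minty condition,'' arXiv:2504.03432.
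\bibitem{np} Y. Nesterov and B. Polyak, ``Cubic regularization of Newton method and its global performance,'' \emph{Math. Program.}, 2006.
\bibitem{natasha} Z. Allen-Zhu, ``Natasha 2: Faster non-convex optimization than SGD,'' arXiv:1708.08694.
\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' arXiv:1902.04811.
\bibitem{arj2} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan, ``Second-order information in non-convex stochastic optimization: Power and limitations,'' arXiv:2006.13476.
\bibitem{dp} C. Daskalakis and I. Panageas, ``The limit points of (optimistic) gradient descent in min-max optimization,'' NeurIPS, 2018.
\bibitem{adolphs} L. Adolphs, H. Daneshmand, A. Lucchi, and T. Hofmann, ``Local saddle point optimization: A curvature exploitation approach,'' AISTATS, 2019.
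\bibitem{mjs} E. Mazumdar, M. Jordan, and S. Sastry, ``On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games,'' arXiv:1901.00838.
\bibitem{gupta} K. Gupta, X. Liu, R. Allen, U. Topcu, and D. Fridovich-Keil, ``Second-order algorithms for finding local Nash equilibria in zero-sum games,'' arXiv:2406.03565.
\bibitem{chae} J. Chae, K. Kim, and D. Kim, ``Two-timescale extragradient for finding local minimax points,'' arXiv:2305.16242.
\bibitem{luo} L. Luo, Y. Li, and C. Chen, ``Finding second-order stationary points in nonconvex-strongly-concave minimax optimization,'' arXiv:2110.04814.
\bibitem{mv} O. Mangoubi and N. Vishnoi, ``Greedy adversarial equilibrium: An efficient alternative to nonconvex-nonconcave min-max optimization,'' arXiv:2006.12363.
\bibitem{ratliff} L. Ratliff, S. Burden, and S. Sastry, ``On the characterization of local Nash equilibria in continuous games,'' \emph{IEEE Trans. Automat. Control}, 2016.
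\bibitem{op} F. Orabona and D. P\'al, ``Scale-free online learning,'' \emph{Theoret. Comput. Sci.}, 2018.
\bibitem{azkd} K. Ahn, Z. Zhang, Y. Kook, and Y. Dai, ``Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise,'' arXiv:2402.01567.
\bibitem{ac} K. Ahn and A. Cutkosky, ``Adam with model exponential moving average is effective for nonconvex optimization,'' arXiv:2405.18199.
\bibitem{cmo} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' arXiv:2302.03775.
\bibitem{oja} E. Oja, ``Simplified neuron model as a principal component analyzer,'' \emph{J. Math. Biol.}, 1982.
\bibitem{al} Z. Allen-Zhu and Y. Li, ``Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU,'' ICML, 2017.
\bibitem{fkm} A. Flaxman, A. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' SODA, 2005.
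\bibitem{ss} M. Solodov and B. Svaiter, ``A new projection method for variational inequality problems,'' \emph{SIAM J. Control Optim.}, 1999.
\bibitem{cdhs} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{arj1} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' arXiv:1912.02365.
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}

\section*{Appendix}

We prove the results in the order in which they were stated.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mom}}]
Let $\phi_t=\sqrt{\|\m_t\|^2+v_t}$, $a_t=\ip{\g_t}{\m_{t-1}/\phi_{t-1}}$ and $c_t=\phi_t-\phi_{t-1}-a_t$. Then $\hat\Gamma=\frac rT\sum_ta_t$, $|a_t|\le\|\g_t\|$, and
\[
\phi_t^2=\phi_{t-1}^2+2\phi_{t-1}a_t+2\|\g_t\|^2 .
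\]
This identity gives $\phi_t\le\phi_{t-1}+\sqrt2\|\g_t\|$, so $c_t\le(1+\sqrt2)\|\g_t\|$. Since $2\phi_{t-1}(\phi_t-\phi_{t-1})\le\phi_t^2-\phi_{t-1}^2$, it also gives $\phi_{t-1}c_t\le\|\g_t\|^2$. If $c_t>0$, then $v_t>0$ and
\[
c_t^2v_t\le c_t^2\phi_{t-1}^2+c_t^2\|\g_t\|^2\le9\|\g_t\|^4=9(v_t-v_{t-1})^2 .
\]
Hence $c_t\le6(\sqrt{v_t}-\sqrt{v_{t-1}})$, which also holds when $c_t\le0$. Summing over $t$ yields $\sum_ta_t\ge\phi_T-6\sqrt{v_T}\ge T\|\hat\w\|-6\sqrt{v_T}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:oja}}]
Let $\lambda=\lambda_{\max}(H)$, with unit eigenvector $\be$, and let $\Pi=(I+\eta A_S)\cdots(I+\eta A_1)$. We have $\lambda^2\le\nu$ by Jensen's inequality, and $\eta^2\nu S=1/64$. For every fixed $\bs$,
\begin{equation}\label{eq:onestep}
\E\|(I+\eta A_1)\bs\|^2\le\|\bs\|^2+2\eta\,\bs^\top H\bs+\eta^2\nu\|\bs\|^2 .
\end{equation}
By independence and~\eqref{eq:onestep},
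\[
\E\ip{\be}{\Pi\be}=(1+\eta\lambda)^S,\qquad
\E\ip{\be}{\Pi\be}^2\le\E\|\Pi\be\|^2\le(1+2\eta\lambda+\eta^2\nu)^S\le e^{1/64}(1+\eta\lambda)^{2S}.
\]
By Chebyshev's inequality, $\ip{\be}{\Pi\be}\ge(1+\eta\lambda)^S/2$ except with probability at most $4(e^{1/64}-1)<0.07$. Given $\Pi$, the variable $\ip{\be}{\bs_S}$ is a centered Gaussian with standard deviation $\|\Pi^\top\be\|\ge\ip{\be}{\Pi\be}$. A standard Gaussian lies in $[-0.1,0.1]$ with probability less than $0.08$. So, except with probability at most $0.15$,
\begin{equation}\label{eq:growth}
\|\bs_S\|\ge(1+\eta\lambda)^S/20 .
\end{equation}

Next, put $\lambda_j=\bu_j^\top H\bu_j\le\lambda$. By~\eqref{eq:onestep}, the process $\|\bs_j\|^2\exp(-2\eta\sum_{i<j}\lambda_i-\eta^2\nu j)$ is a supermartingale with initial mean $d$. Hence, except with probability at most $0.1$,
\begin{equation}\label{eq:upper}
\|\bs_S\|^2\le10d\,\exp\Big(2\eta\sum_{j<S}\lambda_j+\frac1{64}\Big).
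\end{equation}
Both \eqref{eq:growth} and \eqref{eq:upper} hold with probability at least $3/4$. On that event, take logarithms and use $2S\log(1+\eta\lambda)\ge2\eta\lambda S-1/64$ to get
\[
\frac1S\sum_{j<S}(\lambda-\lambda_j)\le\frac{\log(4000d)+1/32}{2\eta S}\le4\sqrt{\nu/S}\,\log(5000d)\le\frac\delta3 .
\]
The summands are non-negative, so at least two thirds of them are at most $\delta$. The success probability is at least $\frac34\cdot\frac23=\frac12$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Call an epoch \emph{active} if it accepts a probe and \emph{idle} otherwise. Step~1 shows that active epochs approach $\x_*$, and Step~2 deduces a bound on the number of epochs. Steps~3 and~4 bound the gradient and the curvature in an idle epoch. Statements about a single epoch $k$ are conditional on all earlier epochs, and we write $\x=\x_{k-1}$ and $\y=\y_k$. Note that $\|\y-\x\|\le r$, so all probe points lie within $2r$ of $\x$.

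\medskip\noindent\textbf{Step 1} establishes that
\begin{equation}\label{eq:drift}
\E\|\x_k-\x_*\|^2\le\|\x-\x_*\|^2-\frac{r^2}{16}\Big(\Prob(\text{active})-\frac18\Big).
\end{equation}
For any probe, define the noiseless statistics and the scaled errors
\[
\w=\frac1T\sum_tV(\z_t),\quad \Gamma=\frac1T\sum_t\ip{V(\z_t)}{\x-\z_t},\quad
\Delta_1=\frac{\|\hat\w-\w\|}{\delta r},\quad \Delta_2=\frac{|\hat\Gamma-\Gamma|}{\delta r^2}.
\]
Each $\z_t$ is chosen before its sample is drawn, so both errors are averages of martingale differences. By Assumption~\ref{as:noise} and~\eqref{eq:par},
\begin{equation}\label{eq:err}
\E\Delta_1^2\le\frac{\sigma^2}{T\delta^2r^2}\le\frac1{576(\ell+1)},\qquad \E\Delta_2^2\le\frac4{576(\ell+1)} .
\end{equation}
These bounds also hold conditionally on everything that precedes the probe.

Suppose that the epoch is active, and consider the selected probe. Put $\beta=\|\hat\w\|+\delta r\ge\delta r$. Averaging the Minty inequality over the points $\z_t$ and using~\eqref{eq:accept}, we get
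\[
\ip{\w}{\x-\x_*}\ge\Gamma\ge r\beta\big(\tfrac12-\Delta_2\big).
\]
Let $\E'$ be the expectation over the new samples in $\tilde\w$ only. Then $\E'\tilde\w=\w$ and
\[
\E'\|\tilde\w\|^2\le\|\w\|^2+\sigma^2/T\le(\|\w\|+\delta r)^2\le\beta^2(1+\Delta_1)^2 .
\]
Using $8\Delta_2\le1+16\Delta_2^2$ and $(1+\Delta_1)^2\le2+2\Delta_1^2$, we obtain
\[
\E'\|\x_k-\x_*\|^2-\|\x-\x_*\|^2\le\frac{r^2}{16}\big(-4+8\Delta_2+(1+\Delta_1)^2\big)\le\frac{r^2}{16}\big(-1+2\Delta_1^2+16\Delta_2^2\big).
\]
Bound $2\Delta_1^2+16\Delta_2^2$ by its sum over all $\ell+1$ probes. By~\eqref{eq:err}, this sum has mean at most $66/576<1/8$. An idle epoch leaves the center unchanged, so~\eqref{eq:drift} follows.

\medskip\noindent\textbf{Step 2} bounds the index $\tau$ of the last epoch. Let $\tau_n=\min\{\tau,n\}$, and let $N_n$ be the number of active epochs among the first $\tau_n$. Summing~\eqref{eq:drift} gives
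\begin{equation}\label{eq:sum}
\E\|\x_{\tau_n}-\x_*\|^2+\frac{r^2}{16}\E N_n\le D^2+\frac{r^2}{128}\E\tau_n .
\end{equation}
In particular, $\E N_n\le K/2+\E\tau_n/8$. Each idle epoch ends the run with probability $1/K$, so the expected number of idle epochs is at most $K$. Therefore $\E\tau_n\le3K/2+\E\tau_n/8$, and letting $n\to\infty$ yields $\E\tau\le2K$. An epoch uses at most $(\ell+2)T+2\ell S$ evaluations, which proves~\eqref{eq:cost}.

By~\eqref{eq:sum} and Fatou's lemma, $\E\|\x_\tau-\x_*\|^2\le D^2+r^2K/64\le(2D+r)^2$. Since $\|\hat\y-\x_\tau\|\le r$, the second bound in~\eqref{eq:first} follows.

We also record how bounds for one epoch pass to the output. Let $X_k$ be determined before the stopping decision of epoch $k$, and suppose that $\rms{\idle X_k}\le c$ conditionally on every past. Then
\begin{equation}\label{eq:transfer}
\E X_\tau^2=\frac1K\sum_{k\ge1}\E\big[\mathbf 1_{\{\tau\ge k\}}\mathbf 1_{\{k\text{ is idle}\}}X_k^2\big]\le\frac{c^2\,\E\tau}{K}\le2c^2 .
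\end{equation}

\medskip\noindent\textbf{Step 3} bounds the gradient. From now on, unprimed statistics refer to probe $0$. In an idle epoch this probe violates~\eqref{eq:accept}, and Lemma~\ref{lem:mom} gives
\[
\|\hat\w\|\le\delta r+12\sqrt{v_T}/T .
\]
The points $\z_t$ lie within $2r$ of each other, so $\|V(\z_t)\|\le\|\w\|+2Lr$. Let $\hat\sigma^2=\frac1T\sum_t\|\g_t-V(\z_t)\|^2$, which has mean at most $\sigma^2$. By the triangle inequality, $\sqrt{v_T/T}\le\|\w\|+2Lr+\hat\sigma$. Hence, in an idle epoch,
\[
\|\w\|\le\delta r(1+\Delta_1)+\frac{12}{\sqrt T}\big(\|\w\|+2Lr+\hat\sigma\big).
\]
The choice of $T$ ensures that $12/\sqrt T\le1/2$, $24Lr/\sqrt T\le\delta r$ and $12\sigma/\sqrt T\le\delta r/2$. Rearranging and using~\eqref{eq:err}, we find
\begin{equation}\label{eq:w}
\rms{\idle\w}\le2\delta r\big(2+\tfrac1{24}+\tfrac12\big)\le6\delta r .
\end{equation}
Since $\y$ is the mean of the $\z_t$, we have $\frac1T\sum_t\|\z_t-\y\|^2\le\frac1T\sum_t\|\z_t-\x\|^2\le r^2$. Thus $\|V(\y)-\w\|\le Lr$. If $F\in C^2$, write $\omega=\omega_r(\y)$. Then
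\begin{equation}\label{eq:taylor}
\|V(\z)-V(\y)-J(\y)(\z-\y)\|\le\omega\|\z-\y\|\qquad\text{whenever }\|\z-\y\|\le2r .
\end{equation}
The linear terms cancel on averaging over the $\z_t$, so
\begin{equation}\label{eq:bias}
\|V(\y)-\w\|\le\omega r .
\end{equation}
Apply~\eqref{eq:transfer} to~\eqref{eq:w}. Since $6\sqrt2\le9$, we obtain the gradient bounds in~\eqref{eq:first} and~\eqref{eq:second}.

\medskip\noindent\textbf{Step 4} bounds the curvature. Condition on probe $0$. We first check that Lemma~\ref{lem:oja} applies to~\eqref{eq:A}. By the symmetry of $\bzeta$ and the divergence theorem,
\[
\frac dr\,\E[\bh\bzeta^\top]=\frac dr\,\E[V(\y+r\bzeta)\bzeta^\top]=\E J(\y+r\bzeta'),
\]
where $\bzeta'$ is uniform in the unit ball. Taking diagonal blocks shows that $H=\E A=-\E M(\y+r\bzeta')$. This matrix is symmetric, and $\|H+M(\y)\|\le\omega$. Further, $\E[\|\bh\|^2\mid\bzeta]\le L^2r^2+\sigma^2$ and $\E[\bzeta\bzeta^\top]=I/d$. Hence
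\[
\E\|A\bs\|^2\le\frac{d^2}{r^2}(L^2r^2+\sigma^2)\,\E\big[\ip{\bzeta_\btheta}{\bs_\btheta}^2+\ip{\bzeta_\balpha}{\bs_\balpha}^2\big]\le\nu\|\bs\|^2 .
\]

Let $\mathcal B$ be the event
\[
\Lambda(\y)>6\omega+3\delta+\frac{3\|\w\|}{2r},
\]
which is determined by probe $0$. On $\mathcal B$ we have $\lambda_{\max}(H)\ge\Lambda(\y)-\omega>0$. Consider one of the probes $1,\dots,\ell$, and mark its statistics by primes. By Lemma~\ref{lem:oja} and~\eqref{eq:err}, with probability at least $\frac12(1-\frac5{576})\ge\frac13$,
\[
-\bu^\top M(\y)\bu\ge\Lambda(\y)-2\omega-\delta\qquad\text{and}\qquad\Delta_1',\Delta_2'\le1 .
\]
We claim that the probe is then accepted. By~\eqref{eq:taylor} and~\eqref{eq:bias}, $\|\w'\|\le\|V(\y)\|+\omega r\le\|\w\|+2\omega r$. By~\eqref{eq:taylor} and $\bu^\top J\bu=\bu^\top M\bu$,
\[
\Gamma'=\ip{\w'}{\x-\y}-\frac r2\ip{V(\y+r\bu)-V(\y-r\bu)}{\bu}\ge-r\|\w'\|+r^2\big(\Lambda(\y)-3\omega-\delta\big).
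\]
Consequently,
\[
\hat\Gamma'-\frac r2\big(\|\hat\w'\|+\delta r\big)\ge\Gamma'-\frac r2\|\w'\|-2\delta r^2
\ge r^2\big(\Lambda(\y)-6\omega-3\delta\big)-\frac{3r}2\|\w\|>0,
\]
as claimed. The $\ell$ probes are conditionally independent, so $\Prob(\mathcal B\text{ and idle})\le(2/3)^\ell\le\delta^2/L^2$. Since $\Lambda\le L$ everywhere, \eqref{eq:w} gives
\[
\rms{\idle\,(\Lambda(\y)-6\omega)_+}\le3\delta+\frac3{2r}\cdot6\delta r+L\cdot\frac\delta L=13\delta .
\]
Finally, \eqref{eq:transfer} and $13\sqrt2\le19$ yield the curvature bound in~\eqref{eq:second}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:c2}}]
For (a), take $\ell=0$, $\delta=L$ and $r=\epsilon/(10L)$ in~\eqref{eq:cost} and~\eqref{eq:first}.

For (b), take the same $r$, with $\delta=\gamma/38$ and $\ell=\lceil5\log(2+L/\delta)\rceil$. Then~\eqref{eq:first} gives $\rms{V(\hat\y)}\le\epsilon$. Since $Q=\cO((L/\gamma)^2(1+\sigma^2/\epsilon^2))$, the cost is as stated for $\epsilon\le1$. For every $D'>0$, Markov's inequality and~\eqref{eq:first} give
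\[
\E\,\omega_r(\hat\y)^2\le\sup_{\|\y-\x_*\|\le D'}\omega_r(\y)^2+\frac{4L^2(2D+2r)^2}{D'^2}.
\]
Choose $D'$ so that the second term is at most $\gamma^2/288$ for all $r\le D$. The first term tends to $0$ with $r$, because $\nabla^2F$ is uniformly continuous on compact sets. So $\rms{\omega_r(\hat\y)}\le\gamma/12$ for all small $\epsilon$, and~\eqref{eq:second} gives $\rms{\Lambda(\hat\y)}\le\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:lip} and~\ref{cor:hvp}}]
Take $r=\sqrt{\epsilon/\rho}/31$, $\delta=\rho r$ and $\ell=\lceil5\log(2+L/\delta)\rceil$. Since $\omega_r\le2\rho r$, \eqref{eq:second} gives $\rms{V(\hat\y)}\le11\rho r^2\le\epsilon$ and $\rms{\Lambda(\hat\y)}\le31\rho r=\sqrt{\rho\epsilon}$. Substituting $K=\cO(\rho D^2/\epsilon)$ and $Q=\cO(\sigma^2/\epsilon^2+L^2/(\rho\epsilon))$ into~\eqref{eq:cost} proves Corollary~\ref{cor:lip}.

For Corollary~\ref{cor:hvp}, replace~\eqref{eq:A} by $A=-\diag(\nabla^2_{\btheta\btheta}f(\y;\xi),-\nabla^2_{\balpha\balpha}f(\y;\xi))$. Applying this matrix to a vector takes two Hessian-vector products. The proof of Theorem~\ref{thm:main} uses only that $H=\E A$ is symmetric, that $\|H+M(\y)\|\le\omega$, and that $\E\|A\bs\|^2\le\nu\|\bs\|^2$. These now hold with $\nu=\bar L^2$, so $S=\tO(\bar L^2/(\rho\epsilon))$ on the left side of~\eqref{eq:cost}.
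\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hard}}]
All implied constants in this proof are universal. By admissibility, the linear maps $\btheta'\mapsto(a_j)_{j=1}^N$ and $\btheta''\mapsto(b_j)_{j=1}^N$ have norm at most $\sqrt2$. On the support of $\chi_N$ we therefore have $\sum_{j=1}^N|b_j|\le25\sqrt2N\le36N$. All terms of $U$ other than the $h(b_j)$ are non-negative, and $q_j\in[0,1]$. Hence $0\le U\le\cO(N)$ on this support.

\medskip\noindent(a) Each term of $\sum_j[h(b_j)+\Psi(b_{j+1})\Xi(b_j)]$ depends on at most two adjacent coordinates and has bounded derivatives of orders $1$ to $3$. So the $i$-th derivative of this sum along a unit direction $\dot b$ is $\cO(\sum_j|\dot b_j|^i)$. This is $\cO(\sqrt N)$ for $i=1$ and $\cO(1)$ for $i=2,3$.

The derivatives of orders $0$ to $3$ of $\sum_ja_j^2\Psi(b_{j-1})\Phi(b_j)$ along a unit direction $(\dot a,\dot b)$ are $\cO(\sum_j(a_j^2+\dot a_j^2))$. This is $\cO(1)$ when $\|\btheta'\|\le1$. The factor $\chi(\|\btheta'\|^2)$ is supported in that ball and has bounded derivatives. Thus $\|\nabla U\|=\cO(\sqrt N)$ and, by polarization, the second and third derivatives of $U$ have operator norm $\cO(1)$.

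The $i$-th derivative of $\chi_N$ is $\cO(N^{-i/2})$. By the product rule, $\chi_NU$ has bounded second and third derivatives. The same is true of the other three terms in~\eqref{eq:hard}; note that the term involving $P$ vanishes for $\|\btheta''\|\le14$.

The $j$-th summand of $R$ is supported where $b_{j-1}\ge2$ and $|b_i|\le\sqrt2$ for all $i\ge j$. These closed sets are disjoint, so at most one summand contributes at any point. The factor $a_j^2\chi(a_j^2/(2\kappa^2))$ is $\cO(\kappa^2)$ and has gradient $\cO(\kappa)$. The product of the remaining factors is $\cO(1)$ and has gradient $\cO(\sqrt N)$. Hence $\|\nabla R\|=\cO(\kappa+\kappa^2\sqrt N)=\cO(\kappa)$.

\medskip\noindent(b) Let $\btheta''_*$ be the minimum-norm vector with $\ip{\be_j}{\btheta''_*}=4$ for all $j$, and let $\x_*=(\mathbf 0,\btheta''_*,\mathbf 0)$. Admissibility gives $\|\x_*\|^2\le32N$.

Regard $U$ as a function of $\btheta'$ and $b_1,\dots,b_N$. Put $U_j=\partial U/\partial b_j$ and $\pi_j=q_j\Psi(b_{j-1})\in[0,1]$. Then $U_j$ equals
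\[
h'(b_j)+\Psi(b_{j+1})\Phi(b_j)+\pi_j\Phi'(b_j)
\]
plus a non-negative multiple of $\Psi'(b_j)$. Each index $j$ is of one of three types.
\begin{enumerate}
\item[(A)] If $|b_j|\le2$, then $\Phi'(b_j)=\Phi(b_j)\ge1$ and $U_j\ge(\pi_j+\Psi(b_{j+1}))\Phi(b_j)$.
\item[(B)] If $b_j<-2$ or $2<b_j\le3$, then $U_j\ge1+2\max\Phi$.
\item[(C)] If $b_j>3$, then $\Phi(b_j)=0$ and $U_j=h'(b_j)\ge0$, with $U_j=0$ for $b_j\ge4$.
\end{enumerate}
In each case $U_j(4-b_j)\ge2\pi_j\Phi(b_j)$. Since $\chi'\le0$, we also have $\ip{\nabla q_j}{\btheta'}\le2q_j$. Therefore
\[
-\ip{\nabla U}{\y-\x_*}=\sum_jU_j(4-b_j)-\ip{\nabla_{\btheta'}U}{\btheta'}\ge0 .
\]
The two square-root terms of $F$ contribute non-negatively to $\ip{V(\y)}{\y-\x_*}$. The remaining parts of $V$ are $-U\nabla\chi_N$ and $\mu\btheta''/\|\btheta''\|$, where $\mu=\Psi(\|\btheta''\|-12\sqrt N)$. Both are non-negative multiples of $\btheta''$, and both vanish unless $\|\btheta''\|\ge12\sqrt N\ge2\|\btheta''_*\|$. In that region, $\ip{\btheta''}{\btheta''-\btheta''_*}\ge\|\btheta''\|^2/2$. We conclude that
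\begin{equation}\label{eq:mintyhard}
\ip{V(\y)}{\y-\x_*}\ge\mu\|\btheta''\|/2\ge0 .
\end{equation}

\medskip\noindent(c) Let $\|V(\y)\|\le c_0=1/49$. Then $\|\btheta'\|<1$ and $\|\balpha\|<1$, since otherwise the corresponding block of $V$ has norm at least $1/\sqrt2$. If $\mu>0$, then~\eqref{eq:mintyhard} gives
\[
\mu\|\btheta''\|/2\le c_0\big(2+\tfrac32\|\btheta''\|\big)\le2c_0\|\btheta''\| .
\]
So in all cases $\mu\le4c_0<1$. It follows that $\|\btheta''\|<12\sqrt N+3\le15\sqrt N$, and that $\chi_N=1$ near $\y$. The $\btheta''$-block of $V$ now gives $\|\sum_jU_j\be_j\|\le5c_0$. By admissibility, $|U_j|\le5\sqrt2c_0\le8c_0<1$ for every $j$.

Hence no index has type (B). An index $j$ of type (A) cannot be followed by one of type (C), because then $U_j\ge1$. If $|b_N|\le2$, the indices of type (A) thus form a non-empty final segment $\{j,\dots,N\}$. We have $\Phi(b_i)=0$ for $i<j$, $\Psi(b_{i-1})=0$ for $i>j$, and $\Psi(b_{j-1})=1$. With $\btheta''$ and $\balpha$ held fixed,
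\[
F=\sqrt{1+\|\btheta'\|^2}-\Phi(b_j)\,q_j+\text{const}.
\]
At $\y$ we have $\Phi(b_j)q_j\le U_j\le8c_0$, and so
\[
c_0\ge\ip{\nabla_{\btheta'}F}{\btheta'}\ge\|\btheta'\|^2/\sqrt2-16c_0 .
\]
Thus $\|\btheta'\|^2\le17\sqrt2/49<1/2$, and $q_j=a_j^2$ near $\y$. Therefore $\bu_j^\top\nabla^2_{\btheta'\btheta'}F\,\bu_j\le1-2\Phi(b_j)\le-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We scale the game, show that a query with $\xi=0$ typically reveals no new direction, and then count queries.

\medskip\noindent\textbf{Step 1} fixes the parameters. Let $n=\lfloor(d-1)/2\rfloor$, $p_1=2n$, $p_2=d-2n$, and
\[
s=14C_1\sqrt{\frac\epsilon\rho},\quad N=\Big\lfloor\frac{D^2}{36s^2}\Big\rfloor,\quad
\bar\sigma=\frac{\sigma}{196C_1\epsilon},\quad \kappa^2=\frac{20\cL}{n},\quad
\frac1p=1+\frac{\bar\sigma^2}{C_2^2\kappa^2}.
\]
For $c$ small and $C$ large, the hypotheses give $\rho s\le L$, $1\le N=\Theta(\rho D^2/\epsilon)$ and $n\ge12500N\cL$. In particular, $\kappa^2N\le1$.

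For admissible vectors, the gradient of~\eqref{eq:sample} is unbiased, with variance $(1/p-1)\|\nabla R\|^2\le\bar\sigma^2$. Consider the scaled game with sample objective $(\rho s^3/C_1)f(\y/s;\xi)$. The scaling multiplies gradients by $196C_1\epsilon$ and Hessians by $14\sqrt{\rho\epsilon}$. By Lemma~\ref{lem:hard}(a,b), the scaled game satisfies Assumptions~\ref{as:noise}--\ref{as:hess}. From now on we work in unscaled coordinates, and call $\y$ \emph{good} if $\|V(\y)\|\le1/49$ and $\Lambda(\y)<1$. After scaling, these thresholds are at least $4\epsilon$ and $4\sqrt{\rho\epsilon}$. By Markov's inequality, an $(\epsilon,\sqrt{\rho\epsilon})$-SSNE is good with probability at least $7/8$.

Draw all $\bu_j$ and $\be_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By \cite[Theorem~4.6.1]{ver}, there is a universal $C'$ such that all singular values of an $n\times N$ matrix of independent signs lie within $C'(\sqrt N+t)$ of $\sqrt n$, with probability at least $1-2e^{-t^2}$. So for $C$ large, the vectors are admissible with probability at least $0.95$.

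\medskip\noindent\textbf{Step 2} describes what a query reveals. For $1\le j\le N$, call $\y$ \emph{$j$-blind} if $\|\btheta''\|\ge25\sqrt N$, or if both of the following hold:
\[
|b_i|<1\ \text{ for all } j\le i\le N,\qquad\qquad \|\btheta'\|\ge1\ \text{ or }\ |a_j|<\kappa .
\]
Let $f_j$ be obtained from $f$ by replacing the pairs $(\bu_i,\be_i)$, $i\ge j$, by zero. We claim that
\begin{equation}\label{eq:blind}
\nabla f(\y;\xi)=\nabla f_{j+\xi}(\y;\xi)\qquad\text{at every $j$-blind point }\y .
\end{equation}
If $\|\btheta''\|\ge25\sqrt N$, then $\chi_N$ and its gradient vanish, and the claim is clear. Otherwise, near $\y$ we have $h(b_i)=\Psi(b_i)=0$ and $\chi(b_i^2/2)=1$ for all $i\ge j$, exactly as if $b_i=0$. Every other occurrence of a pair with index $i>j$ is multiplied by $\Psi(b_{i-1})=0$ or by $\Psi(b_{i+1})=0$. This proves the claim for $\xi=1$. For $\xi=0$ we have $f=F+R$, in which the $j$-th pair remains only in the term
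\[
-\chi_N\,q_j\Psi(b_{j-1})\Phi(b_j)\big(1-\chi(a_j^2/(2\kappa^2))\big).
\]
The gradient of this term vanishes if $\|\btheta'\|\ge1$ or $|a_j|<\kappa$, and the term is identically zero in $f_j$. This proves~\eqref{eq:blind}.

\medskip\noindent\textbf{Step 3} counts queries. Let $B=\lfloor N/(20p)\rfloor$. Since $N\le d$ and $1/p\le1+d\sigma^2/\epsilon^2$, we have $B+1\le e^{4\cL}$. By Markov's inequality, $\xi_1+\dots+\xi_B\le N-1$ except with probability at most $1/20$. Fix such a sequence and the random seed of the algorithm. Put $j_t=1+\xi_1+\dots+\xi_{t-1}$, so that $j_t\le N$ for $t\le B+1$.

Consider a simulated run of at most $B$ queries, in which query $t$ is answered using $f_{j_t+\xi_t}(\cdot\,;\xi_t)$ in place of $f(\cdot\,;\xi_t)$. Let $\y_t$ be the $t$-th point that the algorithm produces, whether it is a query or the output. By induction, $\y_t$ depends only on the pairs with index less than $j_t$, and is independent of the others. For a fixed vector $\z\neq\mathbf 0$ and a uniform $\be\in\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives $\Prob(|\ip{\be}{\z}|\ge a)\le2\exp(-na^2/(2\|\z\|^2))$. Hence $\y_t$ fails to be $j_t$-blind with probability at most
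\[
2Ne^{-n/(1250N)}+2e^{-n\kappa^2/2}\le2(N+1)e^{-10\cL}\le2e^{-9\cL}.
\]
A union bound over $t\le B+1$ gives a total of at most $2e^{-5\cL}<1/20$.

If every $\y_t$ is $j_t$-blind, then by~\eqref{eq:blind} the true run coincides with the simulated one. An output produced within $B$ queries then has $\|\btheta''\|\ge25\sqrt N$ or $|b_N|<1$. For admissible vectors, Lemma~\ref{lem:hard}(c) shows that it is not good. Therefore
\[
\Prob\big(\text{the vectors are admissible and a good point is returned within $B$ queries}\big)\le\tfrac1{10}.
\]
So there is a fixed admissible choice for which a good point is returned within $B$ queries with probability at most $0.1/0.95<1/2$.

Suppose that the expected number of queries on this game were at most $N/(80p)$. Since $B+1>N/(20p)$, the algorithm would exceed $B$ queries with probability at most $1/4$. By Step~1, it would return a good point within $B$ queries with probability at least $7/8-1/4>1/2$, a contradiction. The expected number of queries is thus larger than
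\[
\frac N{80p}\ge\frac{N\bar\sigma^2n}{1600\,C_2^2\cL}=\Omega\Big(\frac{d\sigma^2\rho D^2}{\epsilon^3\cL}\Big).\qedhere
\]
\end{proof}

\end{document}
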